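\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\LF}{L^2_{\mathcal F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\large\bf A short proof of the stochastic maximum principle for
generalized mean-field delay control with convex control domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In this paper we give a short, self-contained proof of the stochastic maximum
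principle of Guo, Xiong and Zheng, in which the drift and the diffusion depend
on present and delayed values of the state, of its law and of the control. The
control domain is convex, the drift and the diffusion have bounded derivatives,
and the costs have derivatives of at most linear growth. One contraction
estimate for forward equations solves both the state equation and the adjoint
equation. An exact formula for the increment of the cost then gives the
necessary condition, and also its sufficiency when the Hamiltonian and the
terminal cost are convex. The proof does not differentiate the state with
respect to the control, uses no a priori estimate for backward equations, and
does not need the derivatives of the coefficients to be continuous.

\section{Introduction}

This paper concerns the controlled mean-field equation with delay
\begin{equation}\label{state}
\begin{cases}
dX^v_t=b(t,\Theta^v_t)\,dt+\sigma(t,\Theta^v_t)\,dB_t,& t\in[0,T],\\
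X^v_t=\xi_t,& t\in[-\delta,0],
\end{cases}
\end{equation}
where $\delta\in[0,T]$, $P_X$ denotes the law of $X$, and
\[
\Theta^v_t=(X^v_t,X^v_{t-\delta},P_{X^v_t},P_{X^v_{t-\delta}},v_t,v_{t-\delta}).
\]
The control $v$ takes values in a convex set $U$ and is prescribed before time
$0$. A control is optimal if it minimizes
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T h(t,X^v_t,P_{X^v_t},v_t,v_{t-\delta})\,dt
+\Phi(X^v_T,P_{X^v_T})\Big].
\end{equation}

The stochastic maximum principle (SMP) for ordinary diffusions was developed by
Bismut \cite{Bi}, Bensoussan \cite{Be} and Peng \cite{P}, among others. Chen
and Wu \cite{CW} treated delay by means of the anticipated backward stochastic
differential equations (BSDEs) of Peng and Yang \cite{PY}. Shen, Meng and Shi
\cite{SMS} combined delay with mean-field terms and jumps, and Carmona and
Delarue \cite{CD} treated general dependence on the law without delay. The SMP
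for \eqref{state}--\eqref{cost} is the main result of Guo, Xiong and Zheng
\cite[Theorem 5.1]{GXZ}. For a principle of Peng's type for mean-field delay
equations, which is not our subject, see \cite{GMW}.

We know of three approaches to results of this kind. The usual one, followed in
\cite{CD,GXZ} and recently in \cite{HMP}, shows that the difference quotients
of the state converge to the solution of a variational equation. It then
expands the cost and removes the variational process by duality. In \cite{GXZ}
the adjoint process is supplied by a separate existence theorem for mean-field
anticipated BSDEs, which in turn rests on \cite{PY}.

The second approach avoids the variational equation by expressing $J(v)-J(u)$
through the Hamiltonian. In deterministic control this goes back to Rozonoer
\cite{R}. Meng, Shi and Tang \cite{MST} use it to obtain necessary and
sufficient conditions together for partially observed forward-backward systems.
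They assume continuous derivatives and quote the solvability of the adjoint
equation from earlier work.

The third approach regards the adjoint process as a Lagrange multiplier in the
Hilbert space of It\^o processes, as in Backhoff and Silva \cite{BS}. Jourani
and Silva \cite{JS} construct the multiplier using Ekeland's principle, metric
regularity and subdifferential calculus. The control systems in \cite{MST,JS}
have neither delay nor dependence on the law.

Our proof takes the increment formula from the second approach and the Hilbert
space from the third. It obtains the adjoint process from the Riesz
representation theorem, which is also a known idea; see \cite{Be,P} and the
transposition method of L\"u and Zhang \cite{LZ}. What we add is a way of
combining these ideas in which the convergence of difference quotients, the
theory of anticipated or mean-field BSDEs, and the multiplier theorem are all
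unnecessary. We take as unknown the pair formed by the drift and the diffusion
of the state. A single contraction estimate (Theorem \ref{basic}) then gives
the state, its Lipschitz dependence on the control, and the adjoint process.
The relation that defines the adjoint process is exactly the one needed in the
increment formula. The remainder in that formula is negligible by the
definition of the derivative and dominated convergence. From stochastic
calculus we use only It\^o's isometry, Doob's inequality, the product rule and
martingale representation.

Theorems \ref{nec} and \ref{suf} below are Theorems 5.1 and 5.2 of \cite{GXZ},
without the Lipschitz continuity of the derivatives assumed there. The results
of \cite{GXZ} on nonlinear anticipated BSDEs are neither used nor reproved.

\section{Preliminaries}

Let $T>0$. Let $B$ be a $d$-dimensional Brownian motion on a complete
probability space $(\Omega,\F,P)$, and let $\F_0\subset\F$ be a $\sigma$-field
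independent of $B$. We work with the augmented filtration $(\F_t)$ generated by
$\F_0$ and $B$. A dot denotes the Euclidean product of vectors or matrices, and
$|\eta|_2=(\E|\eta|^2)^{1/2}$. A prime denotes the copy of a random variable on
a copy $(\Omega',\F',P')$ of the probability space, and $\E'$ integrates over
$\Omega'$ only.

For a Euclidean space $E$, let $\LF(E)$ be the Hilbert space of square
integrable, progressively measurable, $E$-valued processes on $[0,T]$, with
\[
\ip{\varphi}{\psi}=\E\int_0^T\varphi_t\cdot\psi_t\,dt,
\qquad \|\varphi\|^2=\ip{\varphi}{\varphi}.
\]
Let $S^2_{\F}(E)$ be the space of continuous adapted processes with
$\E\sup_{t\in[0,T]}|\varphi_t|^2<\infty$. For processes, ``a.e.''\ refers to
$dt\otimes P$. Conditional expectations $\E^{\F_t}[\varphi_t]$ are always taken
in a progressively measurable version. The constant $C$ may change from line to
line.

Let $U\subset\R^k$ be nonempty and convex, and let $\mathcal P_2(\R^n)$ be the
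set of probability measures with finite second moment, with the $2$-Wasserstein
metric. As in \cite{GXZ}, derivatives with respect to measures are those of
Lions; see \cite{C}.

\begin{definition}\label{diff}
Let $\varphi$ be a function of
$\Theta=(x,x_\delta,\mu,\mu_\delta,v,v_\delta)\in
(\R^n)^2\times\mathcal P_2(\R^n)^2\times U^2$. Its \emph{lift} is the function
\[
(x,x_\delta,\eta,\eta_\delta,v,v_\delta)\longmapsto
\varphi(x,x_\delta,P_\eta,P_{\eta_\delta},v,v_\delta)
\]
on the convex set $(\R^n)^2\times L^2(\F;\R^n)^2\times U^2$. We call $\varphi$
\emph{differentiable} if its lift is Fr\'echet differentiable on this set, with
partial gradients of the form
\[
\varphi_x(\Theta),\quad \varphi_{x_\delta}(\Theta),\quad
\varphi_\mu(\Theta,\eta),\quad \varphi_{\mu_\delta}(\Theta,\eta_\delta),\quad
\varphi_v(\Theta),\quad \varphi_{v_\delta}(\Theta).
\]
Thus $\varphi_\mu$ and $\varphi_{\mu_\delta}$ are functions of $\Theta$ and of
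an extra variable $y\in\R^n$. Vector-valued functions are treated
componentwise. We call a real function $\varphi$ \emph{convex} if its lift is
convex.
\end{definition}

Our unknowns belong to $\Z=\LF(\R^n\times\R^{n\times d})$. For
$z=(z^1,z^2)\in\Z$ put
\[
(Iz)_t=\int_0^t z^1_s\,ds+\int_0^t z^2_s\,dB_s\quad(0\le t\le T),
\qquad (Iz)_t=0\quad(t<0).
\]
By Doob's inequality and It\^o's isometry, $Iz\in S^2_{\F}(\R^n)$ and
\begin{equation}\label{ito}
\E|(Iz)_t|^2\le 2(T+1)\int_0^t\E|z_s|^2\,ds,\qquad t\in[0,T].
\end{equation}

The following classical lemma rewrites a backward equation as an identity
in~$\Z$.

\begin{lemma}\label{weak}
Let $g\in\LF(\R^n)$, $\zeta\in L^2(\F_T;\R^n)$ and $\lambda=(p,q)\in\Z$. Then
$p$ has a representative in $S^2_{\F}(\R^n)$ satisfying
\begin{equation}\label{bsde}
-dp_t=g_t\,dt-q_t\,dB_t,\qquad p_T=\zeta,
\end{equation}
if and only if
\begin{equation}\label{dual}
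\ip{\lambda}{z}=\ip{g}{Iz}+\E[\zeta\cdot(Iz)_T]\qquad\text{for all }z\in\Z.
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{bsde}. By the product rule,
\[
p_t\cdot(Iz)_t-\int_0^t\big(\lambda_s\cdot z_s-g_s\cdot(Iz)_s\big)\,ds
\]
is a local martingale starting from $0$. It is dominated by an integrable
random variable, so it has mean zero at time $T$. This is \eqref{dual}.

Conversely, assume \eqref{dual}. By the martingale representation theorem, the
square integrable $\F_T$-measurable variable $\eta=\zeta+\int_0^Tg_s\,ds$
equals $\E^{\F_0}[\eta]+\int_0^T\bar q_s\,dB_s$ for some
$\bar q\in\LF(\R^{n\times d})$. Put
$\bar p=\E^{\F_0}[\eta]+I(-g,\bar q)$. Then $(\bar p,\bar q)$ satisfies
\eqref{bsde}, and hence \eqref{dual}. Since \eqref{dual} determines $\lambda$,
we have $\lambda=(\bar p,\bar q)$.
\end{proof}

\section{A basic existence and uniqueness theorem}

Part (i) of the next theorem will solve the state equation, and part (ii) the
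adjoint equation. The proof uses the familiar exponentially weighted norm.

\begin{theorem}\label{basic}
Let $K>0$, and let $\Psi:\Z\to\Z$ satisfy, for all $z,\bar z\in\Z$,
\begin{equation}\label{volterra}
\E|\Psi(z)_t-\Psi(\bar z)_t|^2\le K\int_0^t\E|z_s-\bar z_s|^2\,ds
\qquad\text{for almost all }t.
\end{equation}
\begin{enumerate}
\item[(i)] The map $\Id-\Psi$ is a bijection of $\Z$, and its inverse is
Lipschitz with constant $2e^{2KT}$.
\item[(ii)] If $\Psi$ is linear and $\ell$ is a bounded linear functional on
$\Z$, there is exactly one $\lambda\in\Z$ such that
$\ip{\lambda}{z-\Psi z}=\ell(z)$ for all $z\in\Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\|z\|_*^2=\E\int_0^Te^{-4Kt}|z_t|^2\,dt$, so that
$e^{-2KT}\|z\|\le\|z\|_*\le\|z\|$. Multiply \eqref{volterra} by $e^{-4Kt}$ and
integrate. Since $K\int_s^Te^{-4Kt}\,dt\le\frac14e^{-4Ks}$, we obtain
\[
\|\Psi(z)-\Psi(\bar z)\|_*\le\tfrac12\|z-\bar z\|_*.
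\]
By Banach's fixed point theorem, the equation $z=\Psi(z)+\alpha$ has a unique
solution for each $\alpha\in\Z$. By the same inequality, this solution is
$2$-Lipschitz in $\alpha$ for the norm $\|\cdot\|_*$. This proves (i). The
condition in (ii) says that $\lambda$ is the Riesz representative of the
bounded linear functional $\ell\circ(\Id-\Psi)^{-1}$.
\end{proof}

\section{Formulation of the control problem}

The initial path $\xi$, with values in $\R^n$, and the initial control
$\gamma$, with values in $U$, are
$\mathcal B([-\delta,0])\otimes\F_0$-measurable and square integrable, and
$\E|\xi_0|^2<\infty$. The set $\U$ of admissible controls consists of the
$U$-valued elements of $\LF(\R^k)$, extended by $\gamma$ on $[-\delta,0)$. We
write $f=(b,\sigma)$, a function with values in $\R^n\times\R^{n\times d}$.

\begin{hypothesis}\label{hyp}
\leavevmode
\begin{enumerate}
\item[(1)] For each $t$, the functions $f(t,\cdot)$, $h(t,\cdot)$ and $\Phi$
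are differentiable. The functions $f,h,\Phi$ and their derivatives are Borel in
all their variables.
\item[(2)] The derivatives of $f$ are bounded.
\item[(3)] The derivatives of $h$ and $\Phi$ are bounded by
$C(1+|x|+|v|+|v_\delta|+|y|+m(\mu))$, where $m(\mu)^2$ is the second moment of
$\mu$.
\item[(4)] For some fixed $\Theta^0$, $f(\cdot,\Theta^0)$ is square integrable
and $h(\cdot,\Theta^0)$ is integrable on $[0,T]$.
\end{enumerate}
\end{hypothesis}

\begin{remark}
This covers the setting of \cite{GXZ}. Apart from measurability, which is tacit
there, (1)--(3) follow from Hypothesis 4.1 of that paper. That hypothesis also
makes the derivatives Lipschitz, so separate and joint differentiability
coincide under it. Condition (4) only ensures that the state and the cost are
defined. It corresponds to condition (C6) of \cite{GXZ} and to the finiteness
of $J$.
\end{remark}

We assume Hypothesis \ref{hyp} from now on. The following notation lets us
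treat all six arguments of the coefficients at once. Let
$Y=(Y^1,\dots,Y^4)$ and $\Delta=(\Delta^1,\dots,\Delta^4)$ be square integrable
random vectors with values in $(\R^n)^2\times U^2$ and
$(\R^n)^2\times(\R^k)^2$, respectively. For $\varphi=f,h$ and
$\Theta=(Y^1,Y^2,P_{Y^1},P_{Y^2},Y^3,Y^4)$, put
$\varphi[t,Y]=\varphi(t,\Theta)$ and
\begin{align*}
D\varphi[t,Y]\Delta={}&\varphi_x(t,\Theta)\Delta^1
+\varphi_{x_\delta}(t,\Theta)\Delta^2
+\varphi_v(t,\Theta)\Delta^3+\varphi_{v_\delta}(t,\Theta)\Delta^4\\
&+\E'\big[\varphi_\mu(t,\Theta,(Y^1)')(\Delta^1)'
+\varphi_{\mu_\delta}(t,\Theta,(Y^2)')(\Delta^2)'\big].
\end{align*}
Put also $N(\Delta)=|\Delta|+|\Delta|_2$, so that
$|N(\Delta)|_2\le2|\Delta|_2$. Hypothesis \ref{hyp} and the Cauchy--Schwarz
inequality give
\begin{equation}\label{der}
|Df[t,Y]\Delta|\le CN(\Delta),\qquad
|Dh[t,Y]\Delta|\le C\big(1+N(Y)\big)N(\Delta).
\end{equation}
Suppose that $Y+\Delta$ also takes values in $(\R^n)^2\times U^2$. For fixed
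$\omega$, the function $s\mapsto\varphi[t,Y+s\Delta]$ on $[0,1]$ has derivative
$D\varphi[t,Y+s\Delta]\Delta$. The mean value inequality therefore gives
\begin{equation}\label{lip}
\begin{aligned}
|f[t,Y+\Delta]-f[t,Y]|&\le CN(\Delta),\\
|h[t,Y+\Delta]-h[t,Y]|&\le C\big(1+N(Y)+N(\Delta)\big)N(\Delta).
\end{aligned}
\end{equation}
Likewise, along a segment from a lift of $\Theta^0$,
\begin{equation}\label{growth}
\begin{aligned}
|f[t,Y]|&\le|f(t,\Theta^0)|+C\big(1+N(Y)\big),\\
|h[t,Y]|&\le|h(t,\Theta^0)|+C\big(1+N(Y)\big)^2.
\end{aligned}
\end{equation}
For $\eta,\chi\in L^2(\F;\R^n)$ we define $\Phi[\eta]=\Phi(\eta,P_\eta)$ and
$D\Phi[\eta]\chi$ in the same way. They satisfy the same bounds as $h$.

\begin{lemma}\label{forward}
For every $v\in\U$, equation \eqref{state} has a unique solution $X^v$ whose
restriction to $[0,T]$ is in $S^2_{\F}(\R^n)$, and $J(v)$ is finite. With
$Y^v_t=(X^v_t,X^v_{t-\delta},v_t,v_{t-\delta})$, we have
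\begin{equation}\label{stab}
\|Y^v-Y^u\|+|X^v_T-X^u_T|_2\le C\|v-u\|,\qquad u,v\in\U.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\Z$, let $X(z)$ equal $\xi$ on $[-\delta,0)$ and $\xi_0+Iz$ on
$[0,T]$. Set
\[
\Psi^v(z)_t=f\big[t,(X(z)_t,X(z)_{t-\delta},v_t,v_{t-\delta})\big].
\]
By \eqref{growth}, $\Psi^v$ maps $\Z$ into itself. By \eqref{lip} and
\eqref{ito}, it satisfies \eqref{volterra} with $K$ independent of $v$. The
solutions of \eqref{state} are exactly the processes $X(z)$ with $z=\Psi^v(z)$,
and Theorem \ref{basic}(i) gives a unique such $z=z^v$. The cost is finite by
\eqref{growth}. Since $(\Id-\Psi^u)(z^u)=0$, the same theorem and \eqref{lip}
give
\[
\|z^v-z^u\|\le C\|(\Id-\Psi^u)(z^v)\|=C\|\Psi^v(z^v)-\Psi^u(z^v)\|
\le C\|v-u\|.
\]
As $X^v-X^u=I(z^v-z^u)$, \eqref{stab} follows from \eqref{ito}.
\end{proof}

\section{Necessary and sufficient conditions for optimality}

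Fix $u\in\U$ and write $X,Y,\Theta$ for $X^u,Y^u,\Theta^u$. The Hamiltonian is
\[
H(t,\cdot,p,q)=p\cdot b(t,\cdot)+q\cdot\sigma(t,\cdot)+h(t,\cdot).
\]
Given $\lambda=(p,q)\in\Z$, write $H_x(t)=H_x(t,\Theta_t,p_t,q_t)$, and
similarly for $x_\delta,v,v_\delta$. Write
$H'_\mu(t,y)=H_\mu(t,\Theta'_t,p'_t,q'_t,y)$, and similarly for $\mu_\delta$.
All these quantities are set equal to zero for $t>T$. Define
\begin{align*}
g^\lambda_t&=H_x(t)+\E^{\F_t}[H_{x_\delta}(t+\delta)]
+\E'\big[H'_\mu(t,X_t)+H'_{\mu_\delta}(t+\delta,X_t)\big],\\
G^\lambda_t&=H_v(t)+\E^{\F_t}[H_{v_\delta}(t+\delta)],\\
\zeta&=\Phi_x(X_T,P_{X_T})+\E'\big[\Phi_\mu(X'_T,P_{X_T},X_T)\big].
\end{align*}
By Hypothesis \ref{hyp}, $g^\lambda\in\LF(\R^n)$, $G^\lambda\in\LF(\R^k)$ and
$\zeta\in L^2(\F_T;\R^n)$. The adjoint equation is the mean-field anticipated
BSDE
\begin{equation}\label{adj}
-dp_t=g^{(p,q)}_t\,dt-q_t\,dB_t,\quad t\in[0,T],\qquad p_T=\zeta.
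\end{equation}

\begin{remark}
This is equation (5.1) of \cite{GXZ}, written in terms of $H$. Our convention
for $t>T$ expresses that $p$, $q$ and the running cost vanish after $T$. Two
points of notation in that equation should be read as follows. The terminal
condition is evaluated at time $T$. In the $\mu_\delta$ terms, the last argument
after the time shift is $X_t$, since it comes from the argument $X'_{t-\delta}$
in the linearized equation of \cite[Lemma 4.2]{GXZ}. These terms are then
already $\F_t$-measurable.
\end{remark}

The definitions of $g^\lambda$, $G^\lambda$ and $\zeta$ amount to Fubini's
theorem. Put $H[t,\cdot]=\lambda_t\cdot f[t,\cdot]+h[t,\cdot]$ and
$DH=\lambda_t\cdot Df+Dh$. Let $\kappa\in\LF(\R^n)$ and $w\in\LF(\R^k)$ be
extended by zero to negative times, and let $\chi\in L^2(\F;\R^n)$. Then
\begin{equation}\label{fub}
\begin{aligned}
\E\int_0^T DH[t,Y_t](\kappa_t,\kappa_{t-\delta},w_t,w_{t-\delta})\,dt
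&=\ip{g^\lambda}{\kappa}+\ip{G^\lambda}{w},\\
\E\big[D\Phi[X_T]\chi\big]&=\E[\zeta\cdot\chi].
\end{aligned}
\end{equation}
Indeed, exchange $\omega$ and $\omega'$ in the terms containing $\E'$. In the
delayed terms, replace $t$ by $t+\delta$ and use that $\kappa_t$ and $w_t$ are
$\F_t$-measurable. The only term that needs both operations is
\[
\E\E'\int_\delta^T
H_{\mu_\delta}(t,\Theta_t,p_t,q_t,X'_{t-\delta})\cdot\kappa'_{t-\delta}\,dt
=\E\int_0^{T-\delta}\E'\big[H'_{\mu_\delta}(t+\delta,X_t)\big]\cdot\kappa_t\,dt.
\]
Every integrand is a product of two square integrable factors, so Fubini's
theorem applies.

\begin{lemma}\label{backward}
Equation \eqref{adj} has a unique solution
$(p,q)\in S^2_{\F}(\R^n)\times\LF(\R^{n\times d})$.
\end{lemma}

\begin{proof}
Define a linear map $L:\Z\to\Z$ by
\[
(Lz)_t=Df[t,Y_t]\big((Iz)_t,(Iz)_{t-\delta},0,0\big).
\]
It satisfies \eqref{volterra}, by \eqref{der} and \eqref{ito}. Take $\kappa=Iz$
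and $w=0$ in \eqref{fub}, and subtract the same identity for $\lambda=0$. This
gives $\ip{g^\lambda}{Iz}=\ip{\lambda}{Lz}+\ip{g^0}{Iz}$. Hence, by
Lemma \ref{weak}, $\lambda$ solves \eqref{adj} if and only if
\[
\ip{\lambda}{z-Lz}=\ip{g^0}{Iz}+\E[\zeta\cdot(Iz)_T]
\qquad\text{for all }z\in\Z.
\]
By \eqref{ito}, the right side is a bounded linear functional of $z$. Apply
Theorem \ref{basic}(ii).
\end{proof}

From now on $\lambda=(p,q)$ is this solution, and $G=G^\lambda$. For $v\in\U$,
consider the first order remainders
\begin{align*}
R^v_t&=H[t,Y^v_t]-H[t,Y_t]-DH[t,Y_t](Y^v_t-Y_t),\\
r^v&=\Phi[X^v_T]-\Phi[X_T]-D\Phi[X_T](X^v_T-X_T).
\end{align*}
The next lemma is the increment formula for our problem; compare
\cite[Lemma 3.1]{MST}.

\begin{lemma}\label{increment}
For every $v\in\U$,
\begin{equation}\label{inc}
J(v)-J(u)=\ip{G}{v-u}+\E\int_0^TR^v_t\,dt+\E[r^v].
\end{equation}
\end{lemma}

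\begin{proof}
Let $z_t=f[t,Y^v_t]-f[t,Y_t]$, so that $z\in\Z$ and $X^v-X=Iz$. Using
$h=H-\lambda\cdot f$ and then \eqref{fub}, we find
\begin{align*}
J(v)-J(u)&=\E\int_0^T\big(H[t,Y^v_t]-H[t,Y_t]\big)\,dt
+\E\big[\Phi[X^v_T]-\Phi[X_T]\big]-\ip{\lambda}{z}\\
&=\ip{G}{v-u}+\E\int_0^TR^v_t\,dt+\E[r^v]\\
&\qquad+\ip{g^\lambda}{Iz}+\E[\zeta\cdot(Iz)_T]-\ip{\lambda}{z}.
\end{align*}
The last line vanishes by \eqref{dual}.
\end{proof}

We can now prove the maximum principle.

\begin{theorem}[Necessary condition]\label{nec}
Assume that $U$ is convex and that Hypothesis \ref{hyp} holds. Let $u\in\U$ be
optimal, and let $(p,q)$ be the unique solution of \eqref{adj}. Then, for
a.e.\ $(t,\omega)$,
\begin{equation}\label{smp}
\Big(H_v(t)+\E^{\F_t}\big[H_{v_\delta}(t+\delta)\big]\Big)\cdot(a-u_t)\ge0
\qquad\text{for all }a\in U.
\end{equation}
In particular, one may take $a=v_t$ for any $v\in\U$.
\end{theorem}

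\begin{proof}
Fix $v\in\U$. For $j\ge1$ put
\[
u^j=u+2^{-j}(v-u)\in\U,\qquad \rho^j_t=N(Y^{u^j}_t-Y_t).
\]
By \eqref{stab}, $\|\rho^j\|\le C2^{-j}$. Hence $\rho=\sum_j\rho^j$ belongs to
$\LF(\R)$, and in particular $\rho^j\to0$ a.e. By \eqref{der} and \eqref{lip},
we can write
\[
R^{u^j}_t=\varepsilon^j_t\rho^j_t,\qquad
|\varepsilon^j_t|\le C\big(1+|\lambda_t|+N(Y_t)+\rho_t\big),
\]
with $\varepsilon^j=0$ where $\rho^j=0$. This bound is square integrable and
does not depend on $j$.

For fixed $(t,\omega)$, the number $R^{u^j}_t(\omega)$ is the first order
remainder of the lift of $H(t,\cdot,p_t(\omega),q_t(\omega))$ at the point
\[
\big(X_t(\omega),X_{t-\delta}(\omega),X_t,X_{t-\delta},
u_t(\omega),u_{t-\delta}(\omega)\big),
\]
for an increment of norm at most $\rho^j_t(\omega)$. Neither the function nor
the point depends on $j$, so Definition \ref{diff} gives $\varepsilon^j\to0$
a.e. By dominated convergence $\|\varepsilon^j\|\to0$, and therefore
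\[
\Big|\E\int_0^TR^{u^j}_t\,dt\Big|\le\|\varepsilon^j\|\,\|\rho^j\|=o(2^{-j}).
\]
The same argument on $\Omega$, with $\Phi$ in place of $H$ and
$N(X^{u^j}_T-X_T)$ in place of $\rho^j$, gives $\E[r^{u^j}]=o(2^{-j})$. By
\eqref{inc} and the optimality of $u$,
\[
\ip{G}{v-u}=\lim_{j\to\infty}2^j\big(J(u^j)-J(u)\big)\ge0.
\]

Now fix $a\in U$. Choose $v=a$ on the progressively measurable set
$A=\{(t,\omega):G_t\cdot(a-u_t)<0\}$, and $v=u$ elsewhere. The last inequality
forces $A$ to be a null set. Letting $a$ run through a countable dense subset
of $U$, we obtain \eqref{smp}.
\end{proof}

Under convexity, the converse follows from the same formula.

\begin{theorem}[Sufficient condition]\label{suf}
Assume that $U$ is convex and that Hypothesis \ref{hyp} holds. Let $u\in\U$ and
the corresponding solution $(p,q)$ of \eqref{adj} satisfy \eqref{smp} a.e.
Suppose that $\Phi$ and, for a.e.\ $(t,\omega)$, $H(t,\cdot,p_t,q_t)$ are
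convex in the sense of Definition \ref{diff}. Then $u$ is optimal.
\end{theorem}

\begin{proof}
A differentiable convex lift lies above its tangent planes, which is the form
of convexity used in \cite{GXZ}. Hence $R^v\ge0$ a.e.\ and $r^v\ge0$ a.s.\ for
every $v\in\U$. Also $\ip{G}{v-u}\ge0$ by \eqref{smp}. Thus \eqref{inc} gives
$J(v)\ge J(u)$.
\end{proof}

\end{document}
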